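# Wasserstein Barycenters of Gaussian Processes with a Sharp Non-Degeneracy Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clustering-based meta Bayesian optimization summarizes a cluster of Gaussian process (GP) posteriors by their Wasserstein barycenter and reuses it as a prior. Such a prior should be non-degenerate, meaning that all its finite-dimensional covariance matrices are invertible. We ask how heterogeneous a cluster can be before this fails. For GPs that share the reproducing kernel Hilbert space of a Matérn-$\nu$ kernel on $[0,1]^d$, we determine the exact threshold $\kappa_*$ for the essential condition number of the members relative to that kernel. It is the reciprocal of the elliptic nome of modulus $\tan^2\frac{\pi d}{4(2\nu+d)}$, and equals $e^{2\pi}$ when $d=2\nu$. Below $\kappa_*$, every barycenter is non-degenerate, for any number of members and any weights. At $\kappa_*$, the midpoint of two GPs can have zero variance at a prescribed point, although its covariance operator is injective. We also prove that barycenters of noisy isotropic Matérn-$\nu$ posteriors keep the whole reproducing kernel Hilbert space, whatever their amplitudes and length scales.

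**Keywords:** Gaussian process · Wasserstein barycenter · Meta learning · Interpolation spaces · Conformal mapping

## 1 Introduction

Bayesian optimization (BO) uses a Gaussian process to decide where an expensive function should be evaluated next. Meta-BO builds this process from earlier tasks. The *cm-BO* method of Nguyen et al. [10] clusters the posteriors of those tasks, replaces each cluster by a prototype, and combines the prototypes into a prior. A prototype is either an arithmetic average or a Wasserstein barycenter. The barycenter performs best on their higher-dimensional benchmarks.

A degenerate prior treats some combination of function values as known, and no data can correct it. Nguyen et al. exclude this for arithmetic averages. For barycenters they leave it open and work on a finite grid.

Existing theory concerns injectivity of the covariance operator on $L^2$. Injectivity can be lost in general [19], but it is preserved when the members share a reproducing kernel Hilbert space (RKHS) [13]. This does not settle the matter for BO, because point evaluations are not continuous on $L^2$. Since clusters are designed to be homogeneous, we ask a quantitative question: *how homogeneous must a cluster be for its barycenter to remain uncertain about every combination of function values?*

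**Contributions.** We obtain (1) an explicit threshold below which every barycenter is non-degenerate; (2) a degenerate example exactly at the threshold, for every dimension and smoothness; (3) preservation of the RKHS for a class that contains the noisy isotropic Matérn posteriors, which gives the missing guarantee for *cm-BO* with such kernels; and (4) uniform convergence of grid barycenters, which shows that discretization only hides a degeneracy.

## 2 Background and Related Work

**Notation.** Fix $d\ge1$ and $\nu>0$. Put $s=\nu+d/2$, $\mathcal X=[0,1]^d$ and $H=L^2(\mathcal X)$. Spaces are real, and are complexified for spectral arguments. A bounded self-adjoint operator $A$ is *positive invertible* if $A\ge cI$ for some $c>0$. The essential norm $\|A\|_e$ is the norm in the Calkin algebra, the quotient by the compact operators. The Schatten classes are denoted by $\mathcal S_p$.

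As in [10], a kernel is *non-degenerate* if its matrix on every finite set of distinct points is invertible. It is *universal* if its RKHS is dense in $C(\mathcal X)$. Universal kernels are non-degenerate, since a combination of point evaluations with zero variance vanishes on the RKHS.

### 2.1 Background

**Matérn kernel.** Our reference kernel is
$$k(x,y)=\int_{\mathbb R^d}e^{i\xi\cdot(x-y)}(1+|\xi|^2)^{-s}\,d\xi .$$
Its covariance operator $K$ on $H$ is injective and of trace class. Let $\Lambda=K^{-1/2}$, with eigenvalues $\Lambda_1\le\Lambda_2\le\cdots$ and orthonormal eigenfunctions $\phi_j$. Let $H_t$ be the domain of $\Lambda^t$, with norm $\|\Lambda^tf\|$.

The space $H_1$ is the RKHS of $k$. For $0\le t\le1$, $H_t$ is the Sobolev space $H^{ts}(\mathcal X)$ with an equivalent norm [15,17]. Hence $H_t$ embeds continuously and densely in $C(\mathcal X)$ when
$$t>\theta_0:=\frac{d}{2\nu+d}.$$

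Put $w_x=\sum_j\Lambda_j^{-1}\phi_j(x)\phi_j$. The map $x\mapsto w_x$ is continuous, and $f(x)=\langle\Lambda f,w_x\rangle$ for $f\in H_1$. For a bounded operator $P\ge0$, define
$$k_P(x,y)=\langle Pw_x,w_y\rangle .$$
This kernel has covariance operator $\Lambda^{-1}P\Lambda^{-1}$. If $P=BB^*$, its RKHS is $\Lambda^{-1}BH$.

**Wasserstein barycenter.** Regard GPs as measures on $H$. For positive weights $\lambda_1,\dots,\lambda_N$ with sum 1, the barycenter minimizes $\sum_i\lambda_iW_2^2(\,\cdot\,,\mathcal{GP}(\mu_i,k_i))$. Its mean is $\sum_i\lambda_i\mu_i$, so we take all means to be zero. We write $\bar k$ for its kernel. For positive definite matrices $\Sigma_i$, the barycenter has a positive definite covariance $\Sigma$, and [1]
$$\sum_i\lambda_iT_i=I,\qquad T_i:=\Sigma^{-1/2}(\Sigma^{1/2}\Sigma_i\Sigma^{1/2})^{1/2}\Sigma^{-1/2},\qquad T_i\Sigma T_i=\Sigma_i. \tag{1}$$

### 2.2 Related work

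**Barycenters of GPs.** Mallasto and Feragen [8] used these barycenters to average uncertain curves. Masarotto, Panaretos and Zemel [9, Conjecture 17] conjectured that they preserve injectivity. The BO literature still quotes this as open [4,10], but Zemel [19] disproved it. His construction uses the criterion of [9, Theorem 14], which we also use.

The closest positive result is due to Santoro and Panaretos [13], who prove injectivity under a common RKHS. We show that this hypothesis does not ensure non-degeneracy, and we find the exact bound that must be added.

Entropy inequalities give absolute continuity of barycenters when the members have finite entropy relative to a common measure [6]. Our members may be mutually singular. Yun and Zemel [18] describe optimal maps between possibly degenerate Gaussians. Baptista, Hosseini and Hsu [2, Theorem 3.8] show that a relative trace-class change of covariance has an optimal map that differs from the identity by a trace-class operator. The proof of Theorem 2(a) gives a counterpart on the RKHS for $\mathcal S_p$, $1<p<\infty$.

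**Spectra on interpolation scales.** Complex-analytic control of invertibility along a scale goes back to Shneiberg [14]. Ransford [12] treats the spectrum as an analytic multivalued function. Lemma 4 applies this idea to a quotient of two reflected operator families. The resulting conclusion survives averaging, which invertibility alone does not.

## 3 Non-Degeneracy of Barycenter Prototypes

Call $k_P$ *admissible* if $P$ is positive invertible. These are exactly the kernels with RKHS $H^s(\mathcal X)$, and all of them are universal. Define the *distortion*
$$\kappa(k_P)=\|P\|_e\,\|P^{-1}\|_e .$$
It is the ratio of the endpoints of the essential spectrum of $P$. It is unchanged by rescaling, and by conditioning on finitely many noisy observations (Proposition 1). Call an admissible kernel *Matérn-like* if $P-cI\in\mathcal S_p$ for some $c>0$ and $p<\infty$. Such kernels have distortion 1.

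Let $\mathsf K(m)=\int_0^{\pi/2}(1-m^2\sin^2u)^{-1/2}du$. For $0<\theta<1$, set
$$\Psi(\theta)=\exp\left(\pi\,\frac{\mathsf K(\sqrt{1-m^2})}{\mathsf K(m)}\right),\quad m=\tan^2\frac{\pi\theta}{4},\qquad\text{and}\qquad \kappa_*=\Psi(\theta_0). \tag{2}$$
The function $\Psi$ decreases continuously and strictly from $\infty$ to $1$. Admissible kernels have a unique barycenter, which is a GP with a continuous kernel (Lemma 2).

**Theorem 1 (Sharp threshold).**

(a) *If $k_1,\dots,k_N$ are admissible and $\kappa(k_i)<\kappa_*$ for all $i$, then $\bar k$ is universal, and hence non-degenerate, for all weights.*

(b) *For every interior point $x_0$ of $\mathcal X$, there are admissible $k_1,k_2$ with $\kappa(k_i)\le\kappa_*$ whose equal-weight barycenter satisfies $\bar k(x_0,x_0)=0$.*

The proof has three stages.

**Stage 1: Linearization.** The barycenter is the image of $\mathcal{GP}(0,k)$ under an average $S=\sum_i\lambda_iA_i$, where $A_i$ transports $\mathcal{GP}(0,k)$ to the $i$-th member. After an equivalent change of inner product, all the $A_i$ are positive operators.

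**Stage 2: Propagation of positivity.** A Schwarz lemma for the spectral radius shows that $A_i$ keeps a positive real part on $H_t$, modulo compact operators, as long as $\kappa(k_i)<\Psi(t)$. The average $S$ is then invertible on $H_t$. Part (a) follows once $t$ passes $\theta_0$.

**Stage 3: Extremal construction.** The extremal function of that Schwarz lemma yields a $2\times2$ matrix symbol. From it we build a positive operator $T$ on $L^2$ with $(Tf)(x_0)=-f(x_0)$ for all $f\in H^s$. Halfway along the transport by $T$, the value at $x_0$ is zero.

Keeping the entire RKHS is more demanding than keeping non-degeneracy.

**Theorem 2 (Preservation of the RKHS).**

(a) *Every barycenter of Matérn-like kernels is Matérn-like. In particular, its RKHS is $H^s(\mathcal X)$.*

(b) *For every $\varepsilon>0$, there are two admissible kernels of distortion at most $1+\varepsilon$ whose equal-weight barycenter is not admissible.*

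**Proposition 1.** *Let $k'$ be stationary with spectral density $\rho(\xi)(1+|\xi|^2)^{-s}$, where $\rho$ is even and bounded between positive constants. Then $k'$ is admissible and*
$$\kappa(k')\le\frac{\limsup_{|\xi|\to\infty}\rho(\xi)}{\liminf_{|\xi|\to\infty}\rho(\xi)} .$$
*If $\rho(\xi)=c+O(|\xi|^{-\varepsilon})$ at infinity for some $\varepsilon>0$, then $k'$ is Matérn-like. Conditioning an admissible kernel on finitely many observations with positive noise variance preserves admissibility, distortion and the Matérn-like property.*

**Corollary 1.** *Suppose that each meta-task in cm-BO has an isotropic Matérn-$\nu$ prior with its own amplitude and length scale, and finitely many observations with positive noise variance. Then all barycenter prototypes and all adaptive priors are non-degenerate, with RKHS $H^s(\mathcal X)$. The same holds, with $\nu=1/2$, for products of isotropic Matérn-$3/2$ and Matérn-$1/2$ kernels.*

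Products of these two smoothness orders are used to fit the meta-tasks in [10]. We finally turn to the barycenter that is computed in practice.

**Proposition 2.** *Let $k_1,\dots,k_N$ be admissible. Divide $\mathcal X$ into $n^d$ equal cubes, and let $\mathcal V_n$ be the set of their centers. Let $\bar k_n$ be the covariance matrix of the barycenter of the marginals on $\mathcal V_n$. Then*
$$\max_{x,y\in\mathcal V_n}|\bar k_n(x,y)-\bar k(x,y)|\to0 .$$

*Remark 1.* Every $\bar k_n$ is invertible, as observed in [10]. However, take the example of Theorem 1(b) with $x_0$ the center of $\mathcal X$, and let $n$ be odd. Then $\bar k_n(x_0,x_0)\to0$, while both members have fixed positive variance at $x_0$.

## 4 Numerical Values

Table 1 evaluates (2) in the four search-space dimensions of [10]. When $d=2\nu$, the modulus is $m=3-2\sqrt2$. This is the classical singular value for which the ratio of elliptic integrals in (2) equals 2, so $\kappa_*=e^{2\pi}$.

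By Proposition 1, a Matérn kernel with one length scale per coordinate has distortion at most $(l_{\max}/l_{\min})^{2\nu+d}$. A cluster of noisy posteriors of such kernels therefore has a non-degenerate barycenter if each member satisfies $l_{\max}/l_{\min}<\kappa_*^{1/(2\nu+d)}$.

**Table 1.** Rounded values of $\kappa_*$, with $\kappa_*^{1/(2\nu+d)}$ in parentheses.

| | $d=3$ | $d=6$ | $d=8$ | $d=10$ |
|---|---|---|---|---|
| $\nu=1/2$ | 72.0 (2.91) | 30.9 (1.63) | 23.4 (1.42) | 19.4 (1.31) |
| $\nu=3/2$ | 535.5 (2.85) | 135.9 (1.73) | 85.6 (1.50) | 62.2 (1.37) |

For fixed $\nu$, the threshold tends to 1 as $d\to\infty$. Higher-dimensional problems thus tolerate less heterogeneity in the worst case.

## 5 Conclusions

For GPs with a common Matérn RKHS, distortion below $\kappa_*$ guarantees a non-degenerate barycenter, and distortion $\kappa_*$ does not. Noisy isotropic Matérn posteriors of a common smoothness always lie below the threshold. Our extremal kernels are specially constructed. We do not know whether strongly anisotropic Matérn kernels can themselves have a degenerate barycenter.

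## A Appendix 1: Guarantees below the Threshold

### A.1 Structure of the Barycenter

Let $k_i=k_{P_i}$ be admissible, with covariance operators $K_i$. The first lemma is the criterion of [9, Theorem 14], together with uniqueness.

**Lemma 1.** *Let $\bar K$ be a covariance operator. Suppose that positive invertible $T_i$ satisfy $\sum_i\lambda_iT_i=I$ and $T_i\bar KT_i=K_i$. Then $\mathcal N(0,\bar K)$ is the unique barycenter.*

*Proof.* We have
$$\|f-g\|^2=\langle f,(I-T_i)f\rangle+\langle g,(I-T_i^{-1})g\rangle+\|T_i^{1/2}f-T_i^{-1/2}g\|^2 .$$
Integrate against an optimal coupling of a candidate measure with $\mathcal N(0,K_i)$, and average over $i$. The first terms cancel, and the second terms do not depend on the candidate. The third terms are nonnegative, and vanish only if $f=T_i^{-1}g$ almost surely. This forces the candidate to be $\mathcal N(0,\bar K)$. For that candidate, the couplings $g=T_if$ attain the lower bound. ∎

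**Lemma 2.** *There are positive invertible $S,T_1,\dots,T_N$ on $H$ with the following properties, where $A_i=T_iS$.*

1. *$S=\sum_i\lambda_iA_i$, and the unique barycenter is $\mathcal N(0,SKS)$.*
2. *$M_i=\Lambda A_i\Lambda^{-1}$ is bounded and invertible on $H$, and $M_iM_i^*=P_i$.*
3. *$\bar k=k_{\bar M\bar M^*}$, where $\bar M=\sum_i\lambda_iM_i$. The RKHS of $\bar k$ is $SH_1$.*

*Proof.* Choose $c\ge1$ with $c^{-2}K\le K_i\le c^2K$, and set $K_0=K$. Let $K_i^{(n)}$ be the compression of $K_i$ to the span of $\phi_1,\dots,\phi_n$. Let $\Sigma$ be the barycenter covariance of $K_1^{(n)},\dots,K_N^{(n)}$. For $0\le i\le N$, let $T_{i,n}$ be the map from $\Sigma$ to $K_i^{(n)}$ given by the formula in (1).

Operator monotonicity of the square root gives $c^{-1}T_{0,n}\le T_{i,n}\le cT_{0,n}$. Averaging over $i\ge1$ gives $c^{-1}\le T_{0,n}\le c$, and hence $c^{-2}\le T_{i,n}\le c^2$.

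Put $S_n=T_{0,n}^{-1}$ and $A_{i,n}=T_{i,n}S_n$, and extend these maps by the identity to $H$. Since
$$A_{i,n}K_0^{(n)}A_{i,n}^*=K_i^{(n)}\le c^2K_0^{(n)},$$
we have $\|\Lambda A_{i,n}\Lambda^{-1}\|\le c$. Each sequence $(A_{i,n}\phi_j)_n$ is therefore bounded in $H_1$, and so precompact in $H$. Also $\|A_{i,n}\|\le c^3$. Along a subsequence, all the $A_{i,n}$ thus converge strongly to operators $A_i$.

It follows that $S_n=\sum_i\lambda_iA_{i,n}$ converges strongly to an operator $S$ with $c^{-1}\le S\le c$. Then $S_n^{-1}\to S^{-1}$ and $T_{i,n}\to T_i:=A_iS^{-1}$ strongly. In the limit, the $T_i$ are positive invertible, $\sum_i\lambda_iT_i=I$, and $T_iSKST_i=K_i$. Lemma 1 gives item 1.

We have $(A_i\Lambda^{-1})(A_i\Lambda^{-1})^*=\Lambda^{-1}P_i\Lambda^{-1}$. By Douglas' factorization lemma, $A_i\Lambda^{-1}=\Lambda^{-1}M_i$ for a bounded $M_i$, and then $M_iM_i^*=P_i$. So $M_i$ is onto, and it is injective because $A_i$ is. This proves item 2. Item 3 follows from $S\Lambda^{-1}=\Lambda^{-1}\bar M$. ∎

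In particular $SKS$ is injective, in agreement with [13].

### A.2 Proof of Theorem 1(a)

Let $\mathbb D$ be the unit disc and $J(z)=(z+z^{-1})/2$. For $R>1$, the set $E_R=J(\{R^{-1}<|z|<R\})$ is the interior of an ellipse with foci $\pm1$.

**Lemma 3.** *Let $0<\theta<1$, $R=\Psi(\theta)^{1/2}$ and $r=\tan(\pi\theta/4)$. There is a conformal map $\varphi$ of $E_R$ onto $\mathbb D$ with $\varphi(1)=0$ and $\varphi(-1)=r^2$. It is real and decreasing on $E_R\cap\mathbb R$.*

*Proof.* Normalize the Riemann map by $\varphi(1)=0$ and $m:=\varphi(-1)>0$. By uniqueness it commutes with conjugation, so it is real and decreasing on $E_R\cap\mathbb R$. Thus $\varphi\circ J$ maps $\{1<|z|<R\}$ conformally onto the Grötzsch ring $\mathbb D\setminus[0,m]$. The formula for the modulus of that ring [7, Ch. II] gives
$$\log R=\frac\pi2\,\frac{\mathsf K(\sqrt{1-m^2})}{\mathsf K(m)} .$$
The right side is strictly monotone in $m$. Comparison with (2) gives $m=r^2$. ∎

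Let $G_1\subset G_0$ be a dense compact embedding of infinite-dimensional Hilbert spaces. Let $L$ be the positive self-adjoint operator on $G_0$ with domain $G_1$ and $\|Lf\|_{G_0}=\|f\|_{G_1}$. The domain $G_t$ of $L^t$, with norm $\|L^tf\|_{G_0}$, is the complex interpolation space $[G_0,G_1]_t$.

**Lemma 4.** *Let $A$ be positive invertible on $G_0$. Suppose that it restricts to a bounded invertible operator on $G_1$, and that on $G_1$*
$$\|A\|_e\|A^{-1}\|_e<\Psi(\theta)^{1/2}.$$
*Then for $0\le t<\theta$, the real part of $A$ as an operator on $G_t$ is positive invertible in the Calkin algebra.*

*Proof.* Put $M=LAL^{-1}$. Define $A(\zeta)=L^\zeta AL^{-\zeta}$ as a form on finite combinations of eigenvectors of $L$. On the lines $\operatorname{Re}\zeta=1$ and $\operatorname{Re}\zeta=-1$, it is unitarily equivalent to $M$ and $M^*$ respectively. By the three-lines theorem, $A(\zeta)$ is a bounded holomorphic operator function on the strip $|\operatorname{Re}\zeta|<1$. It satisfies $A(\zeta)^*=A(-\bar\zeta)$.

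Let $Q_n$ project onto the eigenvectors of $L$ of index greater than $n$. The same theorem gives $\|Q_nA(\zeta)Q_n\|\le\|Q_nMQ_n\|$. Letting $n\to\infty$ yields $\|A(\zeta)\|_e\le\|M\|_e$. All this applies to $A^{-1}$ too. The two families are inverse to each other on the imaginary axis, and hence on the whole strip.

From now on we work in the Calkin algebra. Take $R,r,\varphi$ from Lemma 3 and define
$$W(\zeta)=A(-\zeta)^{-1}A(\zeta).$$
We have $\|W(\zeta)^{\pm1}\|\le\|M\|_e\|M^{-1}\|_e<R$. So the spectrum of $J(W(\zeta))$ stays in a fixed compact subset of $E_R$. Consequently
$$F(\zeta)=\varphi\big(J(W(\zeta))\big)$$
is holomorphic, with spectral radius less than 1. Since $W(0)=1$ and $J(W)-1=\frac12W^{-1}(W-1)^2$, the function $F$ vanishes to order at least two at $0$.

The variable $z=\tan(\pi\zeta/4)$ maps the strip conformally onto $\mathbb D$, and $F/z^2$ is holomorphic there. By Vesentini's theorem [16], the spectral radius of a holomorphic function with values in a Banach algebra is subharmonic. The maximum principle therefore gives
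$$\operatorname{spr}F(\zeta)\le|\tan(\pi\zeta/4)|^2 .$$

Let $0\le t<\theta$. If $-1$ were in the spectrum of $W(t)$, then $\varphi(-1)=\tan^2(\pi\theta/4)$ would be in the spectrum of $F(t)$. This contradicts the last bound. Hence
$$A(t)+A(t)^*=A(-t)\,(W(t)+1)$$
is invertible for all $t\in[0,\theta)$. This family is self-adjoint, norm continuous and positive at $t=0$, so it is positive throughout. Finally, $A(t)$ is unitarily equivalent to $A$ acting on $G_t$. ∎

***Proof of Theorem 1(a).*** Choose $\theta_0<t<\theta<1$ with $\max_i\kappa(k_i)<\Psi(\theta)$. Take $S$ and $A_i$ from Lemma 2. Let $G_0$ be $H$ with the equivalent inner product $\langle Sf,g\rangle$, and let $G_1=H_1$. By interpolation, $G_t=H_t$ with an equivalent norm.

Since $\langle SA_if,g\rangle=\langle T_iSf,Sg\rangle$, every $A_i$ is positive invertible on $G_0$. On $G_1$ it is unitarily equivalent to $M_i$, and
$$\|M_i\|_e\|M_i^{-1}\|_e=\kappa(k_i)^{1/2}.$$
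Lemma 4 therefore applies to every $A_i$.

By averaging, the real part of $S$ on $G_t$ is positive invertible modulo compact operators. So a compact perturbation of $S$ is coercive on $G_t$, and $S$ is Fredholm of index zero there. It is injective on $H$, and hence invertible on $H_t$.

Since $H_1$ is dense in $H_t$, so is $SH_1$. As $t>\theta_0$, the RKHS $SH_1$ of $\bar k$ is dense in $C(\mathcal X)$. ∎

### A.3 Proof of Theorem 2(a)

We use Macaev's theorem on triangular truncation [5]. For $1<p<\infty$ and real sequences $(x_a)$ and $(y_b)$, setting to zero all matrix entries with $x_a\ge y_b$ is a bounded map on $\mathcal S_p$. The bound depends only on $p$.

Choose $p\in(1,\infty)$ with $P_i-c_iI\in\mathcal S_p$ for all $i$. Keep $G_0$, $G_1$ and $L$ from the preceding proof. Fix $i$, and define on $G_0$
$$M=c_i^{-1/2}LA_iL^{-1},\qquad C=L^{-2},\qquad B=CM=c_i^{-1/2}L^{-1}A_iL^{-1}.$$
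The operator $M$ is unitarily equivalent to $c_i^{-1/2}M_i$, so $E:=MM^*-I\in\mathcal S_p$. Both $B$ and $C$ are positive, compact and injective, and $B=B^*=M^*C$. For $X=I-M^{-1}$ we obtain
$$BX+XC=(M^*-M^{-1})C=M^{-1}EC .$$

Index rows by an eigenbasis of $B$, with eigenvalues $\beta_a$. Index columns by an eigenbasis of $C$, with eigenvalues $\gamma_b$. The entries of $X$ are then those of $M^{-1}E$ multiplied by
$$\frac{\gamma_b}{\beta_a+\gamma_b}=\int_0^\infty\mathbf 1\{\beta_a<u\gamma_b\}\,\frac{du}{(1+u)^2}.$$
This multiplier is an average of triangular truncations. So $X\in\mathcal S_p$, and $M-I=MX\in\mathcal S_p$.

It follows that $\bar M-\big(\sum_i\lambda_i\sqrt{c_i}\big)I\in\mathcal S_p$. The operator $\bar M=\Lambda S\Lambda^{-1}$ is injective, so it is invertible by the Fredholm alternative. Hence $\bar k=k_{\bar M\bar M^*}$ is Matérn-like. ∎

### A.4 Posteriors and Grids

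***Proof of Proposition 1.*** The map $w_x\mapsto e^{i\xi\cdot x}$ extends to an isometry $V$ from $H$ into $L^2((1+|\xi|^2)^{-s}d\xi)$. We have $k'=k_{P[\rho]}$, where $P[\rho]=V^*\rho V$. The map $\rho\mapsto P[\rho]$ is linear and order preserving, and $P[1]=I$. So $k'$ is admissible.

Let $\rho_\eta=(1+|\xi|^2)^{-\eta}$ with $\eta>0$. The corresponding kernel has RKHS $H^{s+\eta}(\mathcal X)$. Thus $P[\rho_\eta]^{1/2}$ factors through the embedding $H^{s+\eta}(\mathcal X)\subset H^s(\mathcal X)$, whose singular values are $O(n^{-\eta/d})$ [15]. Hence $P[\rho_\eta]\in\mathcal S_p$ for some finite $p$.

For every $\delta>0$, there is a constant $C$ with
$$\liminf\rho-\delta-C\rho_1\le\rho\le\limsup\rho+\delta+C\rho_1 .$$
This confines the essential spectrum of $P[\rho]$ to $[\liminf\rho,\limsup\rho]$. If $|\rho-c|\le C\rho_{\varepsilon/2}$, then $P[\rho]-cI$ lies between $\pm CP[\rho_{\varepsilon/2}]$, and so belongs to a Schatten class.

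Finally, conditioning at points $x_j$ with noise variance $\sigma^2>0$ replaces $P$ by
$$\Big(P^{-1}+\sigma^{-2}\sum_jw_{x_j}\otimes w_{x_j}\Big)^{-1}.$$
This operator is positive invertible and differs from $P$ by finite rank. ∎

***Proof of Corollary 1.*** An isotropic Matérn-$\nu$ kernel has
$$\rho(\xi)=c\left(\frac{1+|\xi|^2}{\alpha^2+|\xi|^2}\right)^s=c+O(|\xi|^{-2}).$$
For the product kernel, put $u=|x-y|$ and $\gamma=\alpha+\beta$. Then
$$(1+\alpha u)e^{-\alpha u}\,e^{-\beta u}=\tfrac\beta\gamma\, e^{-\gamma u}+\tfrac\alpha\gamma\,(1+\gamma u)e^{-\gamma u}.$$
This is a positive combination of Matérn-$1/2$ and Matérn-$3/2$ kernels, so again $\rho=c+O(|\xi|^{-2})$, now with $\nu=1/2$.

By Proposition 1 and Theorem 2(a), the prototypes are Matérn-like. The adaptive prior kernels of [10, Algorithm 1] are positive linear combinations of the prototype kernels, so they are admissible. ∎

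***Proof of Proposition 2.*** Let $c=\max_i\|P_i\|$. By (1), a random vector $U$ with covariance $\bar k_n$ equals $\sum_i\lambda_iT_iU$, where $T_iU$ has the $i$-th marginal law. By convexity of variance, $ck-\bar k_n$ is positive semidefinite on $\mathcal V_n$. So $\bar k_n$ is the restriction of a kernel $k_{Q_n}$ with $0\le Q_n\le cI$.

Take any subsequence along which $Q_n$ converges weakly to some $Q$. Since $\{w_x:x\in\mathcal X\}$ is compact, $k_{Q_n}\to k_Q$ uniformly. Since $\Lambda^{-1}$ is Hilbert–Schmidt, the covariance operators converge in trace norm. The corresponding GPs then converge in $W_2$ [13, Lemma 1].

Let $\Phi$ be the barycenter objective, and let $\Phi_n$ be $n^{-d}$ times its grid version. Identify grid vectors with step functions, and let $\pi_nx$ be the center of the cube containing $x$. For $0\le P\le cI$, discretization moves $\mathcal{GP}(0,k_P)$ by at most $\sqrt c\,\sup_x\|w_x-w_{\pi_nx}\|$ in $W_2$. Hence $\Phi_n-\Phi\to0$ uniformly on these kernels, which include $\bar k$. Therefore
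$$\Phi(k_Q)=\lim\Phi_n(k_{Q_n})\le\lim\Phi_n(\bar k)=\Phi(\bar k).$$
Uniqueness gives $k_Q=\bar k$. Every subsequence of $(Q_n)$ has a weakly convergent subsequence, so the whole sequence $k_{Q_n}$ converges uniformly to $\bar k$. ∎

## B Appendix 2: Degeneracy at the Threshold

### B.1 Spectral Profile of a Point Evaluation

**Lemma 5.** *For every interior point $x_0$, there is $c>0$ such that $\sum_{\Lambda_j\le y}\phi_j(x_0)^2\sim c\,y^{2\theta_0}$ as $y\to\infty$.*

*Proof.* Translate so that $x_0=0$. For $f\sim\mathcal{GP}(0,k)$ and $h>0$, coordinatewise minimization gives
$$v(h):=\min_{g\in H}\Big\{\operatorname{Var}\big(f(0)-\langle g,f\rangle\big)+h^{2s}\|g\|^2\Big\}=\sum_j\frac{\phi_j(x_0)^2}{\Lambda_j^2+h^{-2s}} .$$
Replace $g$ by $h^{-d}g(\cdot/h)$, and write $\hat g(\xi)=\int g(x)e^{i\xi\cdot x}dx$. Then $h^{d-2s}v(h)$ is the minimum, over $g$ supported in $\mathcal X/h$, of
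$$\mathcal J_h(g)=\int\left(\frac{|1-\hat g|^2}{(h^2+|\xi|^2)^{s}}+\frac{|\hat g|^2}{(2\pi)^d}\right)d\xi .$$
Minimizing the integrand pointwise gives
$$\liminf_{h\to0}h^{d-2s}v(h)\ge c_0:=\int\frac{d\xi}{|\xi|^{2s}+(2\pi)^d}.$$

For $h=0$, the pointwise minimizer is $(2\pi)^d/(|\xi|^{2s}+(2\pi)^d)$. Use smooth radial cutoffs to make it equal to 1 near zero and to 0 near infinity. For any $\varepsilon>0$, this gives a real Schwartz function $g$ with $\mathcal J_0(g)\le c_0+\varepsilon$. Its truncation $g_h=g\mathbf 1_{\mathcal X/h}$ satisfies
$$\mathcal J_h(g_h)^{1/2}\le\mathcal J_0(g)^{1/2}+O\big(h^{-s}\|g-g_h\|\big).$$
The error tends to zero because $g$ decays rapidly and $x_0$ is interior. So $h^{d-2s}v(h)\to c_0$, that is,
$$\sum_j\frac{\phi_j(x_0)^2}{\Lambda_j^2+y}\sim c_0\,y^{\theta_0-1}.$$

We now use Karamata's Tauberian theorem for Stieltjes transforms [3, Theorem 1.7.4]. If $\omega$ is a positive measure on $[0,\infty)$, $0<\theta<1$ and $\int(u+y)^{-1}d\omega(u)\sim c_0y^{\theta-1}$, then $\omega[0,y]\sim c_0\frac{\sin\pi\theta}{\pi\theta}y^\theta$. Apply it to $\omega=\sum_j\phi_j(x_0)^2\delta_{\Lambda_j^2}$. ∎

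### B.2 The Extremal Pair

Fix $0<\theta<1$, and take $R,r,\varphi$ from Lemma 3.

**Lemma 6.** *There is a $2\times2$ matrix function $\Theta$, holomorphic near $\overline{\mathbb D}$ and with real Taylor coefficients, such that:*

1. *$\det\Theta=1$ and $\|\Theta^{\pm1}\|\le R$ on $\overline{\mathbb D}$;*
2. *$\Theta(iy)$ is Hermitian and positive definite for $-1\le y\le1$;*
3. *the first row of $\Theta(r)$ is $(-1,0)$.*

*Proof.* Put $\tau(z)=\varphi^{-1}(z^2)$. The ellipse is an analytic curve, so $\tau$ is holomorphic near $\overline{\mathbb D}$. It is even, has real coefficients, and satisfies $\tau(0)=1$ and $\tau(\pm r)=-1$.

The zeros of $1-\tau^2$ in $\overline{\mathbb D}$ are a double zero at $0$ and simple zeros at $\pm r$. Also $1-\tau^2>0$ on $(0,r)$. We can therefore write
$$1-\tau(z)^2=z^2\,\frac{r^2-z^2}{1-r^2z^2}\,\chi(z)^2,$$
where $\chi$ is even, holomorphic and zero-free near $\overline{\mathbb D}$, with real coefficients. Set
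$$b(z)=z\,\frac{r-z}{1-rz}\,\chi(z),\qquad \Theta(z)=\begin{pmatrix}\tau(z)&b(z)\\ b(-z)&\tau(z)\end{pmatrix}.$$
Then $b(z)b(-z)=\tau(z)^2-1$, so $\det\Theta=1$. Item 3 is immediate.

On $|z|=1$ we have $|b(z)|=|b(-z)|$, so $\Theta(z)$ is normal. Its eigenvalues $\alpha^{\pm1}$ satisfy $J(\alpha)=\tau(z)\in\partial E_R$, so their moduli are $R$ and $R^{-1}$. The maximum principle gives item 1.

Finally, $b(-iy)=\overline{b(iy)}$ and $\tau(iy)=\varphi^{-1}(-y^2)\ge1$. So $\Theta(iy)$ is Hermitian, with determinant 1 and positive trace. ∎

**Lemma 7.** *Let real numbers $\ell_j$ satisfy $\sum_{\Lambda_j\le y}\ell_j^2\sim c\,y^{2\theta}$ with $c>0$. Then $\Lambda_{j+1}/\Lambda_j\to1$, and $\ell(f)=\sum_j\ell_j\langle f,\phi_j\rangle$ is continuous on $H_1$. There are admissible $k_1,k_2$ of distortion at most $\Psi(\theta)$ such that $\ell$ vanishes on the RKHS of their equal-weight barycenter.*

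*Proof.* Rescale so that $c=1$. Summing over dyadic ranges gives $\sum_j\ell_j^2\Lambda_j^{-2}<\infty$, because $\theta<1$. So $\ell$ is continuous on $H_1$.

Both $\sum_{i<j}\ell_i^2$ and $\sum_{i\le j}\ell_i^2$ lie between the sums over $\Lambda_i<\Lambda_j$ and over $\Lambda_i\le\Lambda_j$. Both are thus asymptotic to $\Lambda_j^{2\theta}$. Comparing $j$ with $j+1$ gives $\Lambda_{j+1}/\Lambda_j\to1$.

*Step 1: Coordinates.* In the span of $\phi_{2n-1}$ and $\phi_{2n}$, choose an orthonormal basis $e_n,e_n'$ with $a_n:=\ell(e_n)\ge0$ and $\ell(e_n')=0$. Put $D_n=\Lambda_{2n}$ and $D=\operatorname{diag}(D_n)$. Let $\mathfrak h_0$ be the space of square-summable sequences, and let $\mathfrak h_1$ be the domain of $D$, with norm $\|Dx\|$.

These bases identify $H$ with $\mathfrak h_0\oplus\mathfrak h_0$ and $H_1$ with $\mathfrak h_1\oplus\mathfrak h_1$. The operator $\Lambda(D\oplus D)^{-1}$ is invertible and differs from $I$ by a compact operator. So the two norms on $H_1$ give the same essential operator norms. In these coordinates,
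$$\ell(x,x')=a(x):=\sum_na_nx_n .$$
Put $q=1/(2\theta)$, $u_0=0$ and $u_n=a_1^2+\dots+a_n^2$. The asymptotics above give
$$u_n^q/D_n\to1,\qquad u_{n-1}^q/D_n\to1. \tag{3}$$

*Step 2: A Mellin multiplier.* Let $\mathcal L=\{f\in L^2(0,\infty):u^qf\in L^2\}$, with the graph norm. It is contained in $L^1$ because $q>1/2$. Consider
$$\tilde f(\zeta)=\int_0^\infty f(u)\,u^{q\zeta-1/2}\,du .$$
By the Paley–Wiener theorem, this transform identifies $\mathcal L$ with the Hardy space $H^2$ of the strip $0<\operatorname{Re}\zeta<1$. The $L^2$ norms on the two boundary lines are constant multiples of $\|f\|$ and $\|u^qf\|$. Moreover $\tilde f(\theta)=\int f$.

Let $Y$ multiply $\tilde f$ by $\tan(\pi\zeta/4)$. This function has modulus at most 1 on the closed strip, and equals $i\tanh(\pi y/4)$ at $\zeta=iy$. So $Y$ is a real skew-adjoint contraction on $L^2(0,\infty)$. It preserves $\mathcal L$, and for $f\in\mathcal L$,
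$$\|u^qYf\|\le\|u^qf\|,\qquad \int Yf=r\int f. \tag{4}$$

*Step 3: Compression.* The intervals $I_n=(u_{n-1},u_n]$ have length $a_n^2$ and partition $(0,\infty)$. Define a contraction $\iota:\mathfrak h_0\to L^2(0,\infty)$ and an operator $Z$ by
$$\iota x=\sum_{n:\,a_n>0}\frac{x_n}{a_n}\mathbf 1_{I_n},\qquad Z=\iota^*Y\iota .$$
Then $Z$ is a real skew-adjoint contraction on $\mathfrak h_0$. We have
$$\|u^q\iota x\|^2\le\sum_nu_n^{2q}x_n^2,\qquad (\iota^*f)_n^2\le\int_{I_n}f^2 .$$
By (3), the maps $\iota:\mathfrak h_1\to\mathcal L$ and $\iota^*:\mathcal L\to\mathfrak h_1$ are bounded. So $Z$ is bounded on $\mathfrak h_1$. By (4), its compression to the coordinates $n>m$ has norm at most
$$\sup_{n>m}\frac{D_n}{u_{n-1}^q}\cdot\sup_{n>m}\frac{u_n^q}{D_n}.$$
This tends to 1 as $m\to\infty$, so $\|Z\|_e\le1$ on $\mathfrak h_1$.

For $|z|>1$, the operator $z-Z$ is therefore Fredholm of index zero on $\mathfrak h_1$. It is injective, because it is injective on $\mathfrak h_0$. Hence the spectral radius of $Z$ on $\mathfrak h_1$ is at most 1.

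Finally, $\int\iota x=a(x)$ for $x\in\mathfrak h_1$, and $a(\iota^*f)=\int f$ for $f\in\mathcal L$. With (4), this gives the exact identity
$$a(Zx)=r\,a(x)\qquad(x\in\mathfrak h_1). \tag{5}$$

*Step 4: The transport map.* Define $T=\Theta(Z)$ by its power series. This series and the series for $T^{-1}=\Theta^{-1}(Z)$ converge in operator norm on both $H$ and $H_1$. By the spectral theorem for $Z$ and item 2 of Lemma 6, $T$ is a real positive invertible operator on $H$.

Von Neumann's inequality holds for matrix-valued functions [11]: a contraction $C$ in a unital $C^*$-algebra satisfies $\|\Theta^{\pm1}(C)\|\le\sup_{\overline{\mathbb D}}\|\Theta^{\pm1}\|$. Apply it to the image of $Z$ in the Calkin algebra of $\mathfrak h_1$. For $M=\Lambda T\Lambda^{-1}$, we obtain
$$\|M^{\pm1}\|_e\le R .$$
By (5) and item 3 of Lemma 6, every $f=(x,x')\in H_1$ satisfies
$$\ell(Tf)=\tau(r)\,a(x)+b(r)\,a(x')=-\ell(f). \tag{6}$$

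*Step 5: The kernels.* Put
$$P_1=(M^*M)^{-1/2},\qquad P_2=MP_1M^*=(MM^*)^{1/2},\qquad k_i=k_{P_i}.$$
Both kernels are admissible, with distortion $\|M\|_e\|M^{-1}\|_e\le R^2=\Psi(\theta)$. Their covariance operators satisfy $K_2=TK_1T$.

Apply Lemma 1 with $T_1=2(I+T)^{-1}$ and $T_2=2T(I+T)^{-1}$. The barycenter has covariance $\frac14(I+T)K_1(I+T)$. Its kernel is $k_{\bar P}$ with $\bar P=\frac14(I+M)P_1(I+M)^*$, and its RKHS is $(I+T)H_1$. By (6), $\ell$ vanishes on this space. ∎

***Proof of Theorem 1(b).*** By Lemma 5, we may apply Lemma 7 with $\theta=\theta_0$ and $\ell_j=\phi_j(x_0)$. Then $\ell(f)=f(x_0)$, and both distortions are at most $\kappa_*$. The function $\bar k(\cdot,x_0)$ belongs to the RKHS of $\bar k$, so $\bar k(x_0,x_0)=0$. ∎

***Proof of Theorem 2(b).*** Choose $\theta<1$ with $\Psi(\theta)\le1+\varepsilon$. Put $\ell_j^2=\Lambda_j^{2\theta}-\Lambda_{j-1}^{2\theta}$, with $\Lambda_0=0$. Lemmas 5 and 7 give $\Lambda_{j+1}/\Lambda_j\to1$, so $\sum_{\Lambda_j\le y}\ell_j^2\sim y^{2\theta}$. Lemma 7 now gives a pair whose barycenter has its RKHS inside the null space of a nonzero functional on $H_1$. That barycenter is not admissible. ∎
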